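\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,algorithm,algorithmic,enumerate}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks

\title{\bf Decentralized Non-Convex Sharing and Vertical Learning:
Optimal Black-Box Round Complexity for Every Network and Data Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized learning from distributed features is slowed both by the network and
by the data matrix that couples the agents. This paper determines their joint effect
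for the non-convex sharing problem, in which agents with $L$-smooth losses and convex
regularizers are coupled by a constraint $u=Aw$. The matrix $A$ is known and has
spectral norm at most one, the costs are accessed through local oracles, and message
length is unrestricted. Let $\delta_r$ be the spectral distance from $A$ to the
matrices that couple only agents fewer than $r$ hops apart, and let
$\Gamma=\max_r r\delta_r$. For every connected network and every $A$, we show that an
$\epsilon$-Karush--Kuhn--Tucker solution takes $\Theta(\Gamma L\Delta/\epsilon)$
communication rounds, up to an additive multiple of the diameter. Here $\Delta$ is the
initial gap and the constants are absolute. The upper bound is attained by a
single-loop algorithm. The lower bound holds for all randomized methods once the
variables have sufficiently many columns, even with subexponentially many oracle
calls. With smooth costs alone, the bound remains tight for vertical learning. For
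general linear constraints we obtain the analogous upper bound, and prove it tight for
a class of constraints that includes all symmetric network equations.
\end{abstract}

\section{Introduction}

Agents that share features, power or bandwidth must optimize under constraints that
involve all of them, while talking only to their neighbors. Zhang, Ge, Chang and
Luo \cite{ZGCL} studied this task in the form
\begin{equation*}
{\sf (P)}\qquad \min\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N B_ix_i=q,
\end{equation*}
with smooth non-convex $f_i$. Their proximal dual consensus (PDC) method reaches an
$\epsilon$-Karush--Kuhn--Tucker (KKT) solution in $O(1/\epsilon)$ rounds. The hidden
constant is an intricate function of the spectra of the graph and of the data. They
closed with two questions: how do the topology and the data matrix affect convergence,
and what is an optimal distributed scheme?

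We consider these questions for each fixed graph and each fixed matrix. Our main
object is the sharing form of {\sf (P)},
\begin{equation*}
{\sf (S)}\qquad \min\ \sum_{i=1}^N \big[f_i(x_i,u_i)+R_i(x_i)\big]\quad\text{s.t.}\quad
u_i=\sum_{j=1}^N A_{ij}w_j,\quad i\in[N].
\end{equation*}
Agent $i$ controls $x_i=(w_i,\theta_i)$. The block $w_i\in\RR^{n_i\times K}$ enters
the constraint, and $\theta_i$ is a private variable of any finite dimension. The
data blocks $A_{ij}\in\RR^{M_i\times n_j}$ may be empty. We call $K$ the
\emph{width}. Both learning problems of \cite{ZGCL} have this form, and in their
neural network $K$ is the width of the first layer.

\subsection{Related Works}

Optimal rates are known for consensus problems, with convex costs \cite{Scaman} and
with non-convex costs \cite{SunHong,LuDeSa,Yuan}. They are expressed through the
spectral gap or the diameter, and the lower bounds use specially chosen graphs. The
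non-convex sharing problem was analyzed in \cite{HLR}, and lower bounds for convex
learning from distributed features appear in \cite{CLZ}.

The closest work on coupled constraints is that of Yarmoshik et al.\ \cite{Yar24}.
For strongly convex costs they prove matching bounds of order
$\sqrt{\kappa_f\kappa_A\kappa_W}\log(1/\epsilon)$, in terms of the condition numbers
of the costs, the data and the gossip matrix. Extensions are given in
\cite{Yar26,Obz26}. In \cite{Yar24} the data are accessed only by local
multiplications, and optimality means that some graph and some matrix with the given
condition numbers are hard. We allow the data to be preprocessed, and we ask for the
complexity of the graph and the matrix that are actually given. Example~1 below shows
that no formula in separate graph and data parameters can express it.

Several of our tools have precedents. Gradient methods with delays are classical
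\cite{BT}. Rates of approximation by banded matrices are studied in \cite{GK}, and
our use of second differences to avoid a logarithm follows an idea of
Zygmund \cite{Zyg}. Chain constructions for stationarity come from \cite{CDHS}, and
splitting a chain into odd and even links from \cite{AS,Scaman}. Hiding directions by
a random rotation and an offset maximum is in the tradition of
\cite{Nem,Wood,Bub}.

\subsection{Contributions}

Let $d(i,j)$ be the hop distance and $D$ the diameter. For integers $r\ge1$ define
\begin{equation}\label{eq:reach}
\delta_r=\min\big\{\|A-A'\|_2:\ A'_{ij}=0\text{ whenever }d(i,j)\ge r\big\},
\qquad \Gamma(A)=\max_{r\ge1}\ r\,\delta_r .
\end{equation}
We call $\Gamma=\Gamma(A)$ the \emph{reach} of $A$ on the network. Since $\delta_r=0$
for $r>D$, it is computed by $D$ semidefinite programs.

Assume that $A$ is known with $\|A\|_2\le1$, that the $f_i$ are $L$-smooth and the
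$R_i$ convex, and that messages may be of any length. Let $\Delta$ bound the initial
gap and put $T=L\Delta/\epsilon$.
\begin{itemize}
\item We propose a \emph{multiscale extrapolation} (MSE) algorithm that finds an
$\epsilon$-KKT solution of {\sf (S)} in $O(\Gamma T)+2D$ rounds, with $O(1+T)$ oracle
calls per agent (Theorem~\ref{thm:upper}).
\item On the same graph and matrix, every randomized method with $e^{o(K)}$ oracle
calls needs $\Omega(\Gamma T)-2D$ rounds when $K$ is large
(Theorem~\ref{thm:lower}). The difficulty is that the graph and the matrix cannot be
chosen. We build a hard instance from a dual certificate of $\delta_r$, whose entries
may have arbitrary signs.
\item For vertical learning, the lower bound needs only smooth costs, and MSE runs
without exchanging data blocks. For smooth {\sf (P)} with a feasible starting point,
MSE needs $O(\Gamma(P)T+D)$ rounds, where $P$ projects onto $\ker B$. This is tight
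for the reciprocal matrices defined in Section~\ref{sec:smooth}
(Theorem~\ref{thm:smooth}). We do not prove tightness for smooth {\sf (P)} with
arbitrary $B$.
\end{itemize}
To our knowledge, this is the first characterization of the round complexity of a
non-convex coupled problem that is tight for every network and every data matrix.

{\bf Synopsis:} Section~\ref{sec:ex} gives two examples. Section~\ref{sec:alg}
develops the algorithm and states the theorems. Sections~\ref{sec:pfupper}
and~\ref{sec:pflower} prove the upper and lower bounds, and Section~\ref{sec:concl}
concludes. The remaining proofs are in the appendices.

{\bf Notation:} $\la\cdot,\cdot\ra$ and $\|\cdot\|$ are the Euclidean (Frobenius)
inner product and norm, and $\|\cdot\|_2$ is the spectral norm. A variable without an
agent index is stacked over the agents. We write $[N]=\{1,\dots,N\}$, $f=\sum_if_i$,
$R=\sum_iR_i$, $M=\sum_iM_i$ and $n=\sum_in_i$. A star denotes the convex conjugate.

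\section{Application Examples}\label{sec:ex}

A submatrix has no larger norm than the whole matrix. Hence, for any sets $S,S'$ of
agents,
\begin{equation}\label{eq:cut}
d(S,S')\,\|A_{S,S'}\|_2\ \le\ \Gamma\ \le\ D\|A\|_2 .
\end{equation}

{\bf Example 1 (Vertical learning).} Agent $j$ holds the features
$B_j\in\RR^{M\times n_j}$ of $M$ samples and the corresponding first-layer weights
$w_j$. Agent~1 holds the labels and the remaining parameters $\theta$. Training is
the problem
\begin{equation}\label{eq:vl}
\min\ \Psi(u,\theta)+\sum_{j=1}^N\psi_j(w_j)\quad\text{s.t.}\quad u=\sum_{j=1}^NB_jw_j .
\end{equation}
This is {\sf (S)} with $A=[B_1,\dots,B_N]$ and all rows at agent~1. The minimum in
\eqref{eq:reach} is attained by deleting the distant columns, so
\begin{equation}\label{eq:vlreach}
\Gamma=\max_{r\ge1}\ r\,\Big\|\sum_{j:\,d(1,j)\ge r}B_jB_j^\top\Big\|_2^{1/2}.
\end{equation}
Take a path with agent~1 at one end, and give the column $e_k/k$ to the agent at
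distance $k$, where $e_k$ is a coordinate vector. Then $\Gamma=1$. Assigning the same
columns in reverse order gives $\Gamma=N-1$. The graph and the singular values are
unchanged, yet the optimal rate changes by a factor of order $N$.

\medskip
{\bf Example 2 (Interference on a cycle).} Place the agents on a cycle. Let $u_i$ be
the interference received by agent $i$, with $A_{ii}=0$ and
$A_{ij}=c\,d(i,j)^{-\alpha}$ otherwise. Here $\alpha>1$, and $c=c(\alpha)$ makes the
row sums at most one. The row sums of the distant entries give
$\delta_r=O(r^{1-\alpha})$. Applying \eqref{eq:cut} to two neighbors, and to two
opposite arcs of length about $N/4$, gives the matching estimate. Thus
$\Gamma=\Theta(\max\{1,N^{2-\alpha}\})$, with constants depending on $\alpha$. For
$\alpha\ge2$ the coefficient of $1/\epsilon$ is bounded independently of $N$, although
every pair of agents is coupled.

\section{Proposed MSE Algorithm}\label{sec:alg}

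\subsection{Network Model and Assumptions}

Eliminating $u$ turns {\sf (S)} into the minimization of $F=\Phi+R$, where
$\Phi(x)=f(x,Aw)$.

\begin{Assumption}\label{as:graph}
The graph $\Gc$ on $[N]$ is undirected and connected, and $\|A\|_2\le1$. The agents
know $\Gc$ and $A$.
\end{Assumption}

\begin{Assumption}\label{as:cost}
Each $\nabla f_i$ is $L$-Lipschitz in $(x_i,u_i)$, and each $R_i$ is proper, closed
and convex. The initial point satisfies $F(x^0)-\inf F\le\Delta$.
\end{Assumption}

The bound on $A$ fixes the units of $u$ in which $L$ is measured. We write
$\partial F=\nabla\Phi+\partial R$.

\begin{Definition}\label{def:kkt}
A point $x$ is an $\epsilon$-KKT solution of {\sf (S)} if some $s\in\partial F(x)$
has $\|s\|^2\le\epsilon$.
\end{Definition}

With $u=Aw$ and the multiplier $y=\nabla_uf(x,u)$, such a point is exactly feasible
and has squared KKT residual at most $\epsilon$.

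A \emph{method} proceeds in rounds. In each round the agents send arbitrary messages
to their neighbors. Before the first round and after each round, agent $i$ may
compute without restriction and may call two oracles repeatedly:
\begin{itemize}
\item given a point, the first returns the value and gradient of $f_i$;
\item given a strongly convex quadratic $Q$, the second returns the minimizer and the
minimum of $R_i+Q$.
\end{itemize}
The agents know $L,\Delta,\epsilon$ and may share random numbers. At the end, agent
$i$ outputs $x_i$. No linear span condition is imposed.

\subsection{Algorithm Development}

An exact gradient of $\Phi$ may take $2D$ rounds to compute. We want to take one step
every $\Gamma$ rounds. We therefore split $A$ into layers that become weaker as they
extend farther, and give each layer its own delay.

For $\ell\ge0$, let $A^{(\ell)}$ attain the minimum in \eqref{eq:reach} for
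$r=\lfloor2^\ell\Gamma\rfloor+1$. Then $\|A-A^{(\ell)}\|_2\le\Gamma/r\le2^{-\ell}$,
and $A^{(\ell)}=A$ for all large $\ell$. Put $C_0=A^{(0)}$ and
$C_\ell=A^{(\ell)}-A^{(\ell-1)}$ for $\ell\ge1$. Only finitely many layers are
nonzero, and
\begin{equation}\label{eq:layers}
A=\sum_{\ell\ge0}C_\ell,\qquad \|C_\ell\|_2\le3\cdot2^{-\ell},\qquad
(C_\ell)_{ij}=0\ \text{ if }d(i,j)>2^\ell\Gamma .
\end{equation}
Layer $\ell$ can use values that are $2^\ell$ iterations old. Inserting these stale
values would cause an error of the same order in every layer, and the errors could
add up to a logarithm. We extrapolate them linearly instead:
\begin{equation}\label{eq:filter}
(\Xc w)^t=\sum_\ell C_\ell\big(2w^{t-2^\ell}-w^{t-2^{\ell+1}}\big),\qquad
(\Xc' y)^t=\sum_\ell C_\ell^\top\big(2y^{t-2^\ell}-y^{t-2^{\ell+1}}\big).
\end{equation}
Using these in place of $Aw^t$ and $A^\top y^t$ in the proximal gradient method gives
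Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{MSE method for solving {\sf (S)}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Given} $x^0$, a step size $\zeta$ and an iteration count $\bar t$.
\STATE Use $D$ rounds to spread $w^0$, and $D$ more to spread
$y^0=\nabla_uf(x^0,Aw^0)$. Set $x^t=x^0$ and $y^t=y^0$ for $t<0$.
\FOR{$t=0,\dots,\bar t-1$}
\STATE After round $2D+\lfloor t\Gamma\rfloor$, each agent $i$ computes
\begin{align*}
u_i^t&=(\Xc w)_i^t,\qquad y_i^t=\nabla_uf_i(x_i^t,u_i^t),\\
G_i^t&=\nabla_xf_i(x_i^t,u_i^t)+\big((\Xc'y)_i^t,\,0\big),\\
x_i^{t+1}&=\arg\min_{x_i}\ R_i(x_i)+\la G_i^t,x_i\ra+\tfrac1{2\zeta}\|x_i-x_i^t\|^2 .
\end{align*}
\STATE The values $y_i^t$ and $w_i^{t+1}$ are relayed one hop per round.
\ENDFOR
\STATE {\bf Output} $x^t$ for a common index $t$ drawn uniformly from
$\{1,\dots,\bar t\}$.
\end{algorithmic}
\end{algorithm}

Iterations $t-2^\ell$ and $t$ are at least $\lfloor2^\ell\Gamma\rfloor$ rounds apart.
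By \eqref{eq:layers}, every value therefore arrives before it is needed. If
$\Gamma<1$, several iterations may fall between two consecutive rounds.

\subsection{Convergence Analysis}

\begin{Theorem}\label{thm:upper}
Under Assumptions~\ref{as:graph} and~\ref{as:cost}, run Algorithm~\ref{alg} with
$\zeta=1/(1000L)$. For every width $K$ there are $s^t\in\partial F(x^t)$ with
\[
\sum_{t=1}^{\bar t}\|s^t\|^2\le12500\,L\Delta .
\]
With $\bar t=\lceil5\cdot10^4\,T\rceil$, the output is an $\epsilon$-KKT solution with
probability at least $3/4$, and at most $5\cdot10^4\,\Gamma T+2D$ rounds are used.
\end{Theorem}

\begin{Theorem}\label{thm:lower}
Fix $\Gc$ and $A$ as in Assumption~\ref{as:graph}, numbers $L,\Delta,\epsilon>0$, and
an integer $\tau$ with
\[
0\le\tau<\frac{\Gamma T}{576}-2D .
\]
For each width $K$, take any randomized method limited to $\tau$ rounds and
$e^{o(K)}$ oracle calls. Then there are instances of {\sf (S)} with data $A$,
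satisfying Assumption~\ref{as:cost} with $x^0=0$, on which the probability of
returning an $\epsilon$-KKT solution tends to zero as $K\to\infty$.
\end{Theorem}

Once $\Gamma T\ge2304D$, the optimal number of rounds over all widths is thus
$\Theta(\Gamma L\Delta/\epsilon)$. The constants have not been optimized.

\subsection{Problems with Smooth Costs}\label{sec:smooth}

The instances in Theorem~\ref{thm:lower} have non-smooth regularizers. We now turn to
the smooth setting of \cite{ZGCL}. We read {\sf (P)} with
$x_i\in\RR^{n_i\times K}$, and let $f_i$ also depend on private variables $\theta_i$,
which amount to zero columns of the constraint. Let $P$ be the orthogonal projector
onto the kernel of $B=[B_1,\dots,B_N]$. A point is an $\epsilon$-KKT solution of
{\sf (P)} if
\[
\|P\nabla_xf\|^2+\|\nabla_\theta f\|^2\le\epsilon
\]
and it lies within $\sqrt\epsilon/L$ of the feasible set. This is the notion of
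\cite{ZGCL}, except that infeasibility is measured independently of the scaling
of $B$.

Call $B$ \emph{reciprocal} if some orthogonal matrix $J={\rm diag}(J_1,\dots,J_N)$
maps $\ker B$ onto $(\ker B)^\perp$. Every network equation $b=Ya$ with symmetric
$Y$, in which agent $i$ holds $(a_i,b_i)$, is reciprocal: take
$J_i(a_i,b_i)=(-b_i,a_i)$. Linearized power flow is an example.

\begin{Theorem}\label{thm:smooth}
There are absolute constants $c,C>0$ such that the following holds on every connected
graph, for $L$-smooth local costs with initial gap at most $\Delta$. Upper bounds hold
with probability at least $3/4$. Lower bounds are meant as in
Theorem~\ref{thm:lower}, for value and gradient oracles and large even width.
\begin{enumerate}[(a)]
\item For problem \eqref{eq:vl} with any data satisfying
$\|[B_1,\dots,B_N]\|_2\le1$, and with $\Gamma$ as in \eqref{eq:vlreach},
$C\Gamma T+2D$ rounds suffice and $c\Gamma T-2D$ rounds are necessary. The algorithm
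sends one $M\times K$ matrix per iteration in each direction of each link of a
spanning tree. Of the data, agent $j$ needs only $B_j$ and the number $\Gamma$.
\item For {\sf (P)} with any known $B$ and a feasible initial point,
$C\,\Gamma(P)T+3D$ rounds suffice to find an exactly feasible $\epsilon$-KKT solution.
If $B$ is reciprocal, $c\,\Gamma(P)T-2D$ rounds are necessary.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:smooth}. Note that $\Gamma(P)\le D$ whatever the
conditioning of $B$.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:pfupper}

For a sequence $a^t$ that is constant for $t\le0$, write $\dot a^t=a^t-a^{t-1}$ and
$|a|=(\sum_{t=0}^{\bar t-1}\|a^t\|^2)^{1/2}$.

\subsection{Error Bounds for the Extrapolation}

\begin{Lemma}\label{lem:filter}
If $w^t$ is constant for $t\le0$ and $u=\Xc w$, then $|Aw-u|\le18|\dot w|$ and
$|\dot u|\le18|\dot w|$. The same holds with $A^\top$ and $\Xc'$ in place of $A$ and
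$\Xc$.
\end{Lemma}

\pf By \eqref{eq:layers} and \eqref{eq:filter},
\[
Aw^t-u^t=\sum_\ell C_\ell\big(w^t-2w^{t-2^\ell}+w^{t-2^{\ell+1}}\big).
\]
This is the causal convolution of $\dot w$ with the coefficients of the matrix
polynomial
\[
\mathcal E(z)=\sum_\ell C_\ell\,\frac{(1-z^{2^\ell})^2}{1-z}.
\]
Take $z\ne1$ on the unit circle and put $\nu_\ell=2^\ell|1-z|$. Since
$|1-z^{2^\ell}|\le\min\{\nu_\ell,2\}$,
\[
\|\mathcal E(z)\|_2\le3\sum_{\ell\ge0}\min\{\nu_\ell,\,4/\nu_\ell\}.
\]
Exactly one $\nu_\ell$ lies in $(1,2]$. Call it $\nu$. The sum consists of two
geometric series and is at most $2\nu+4/\nu\le6$. By causality we may set
$\dot w^t=0$ for $t\ge\bar t$, and Parseval's identity then gives the first claim.
For the second, $\dot u=\Xc\dot w$, so
$|\dot u|\le3\sum_\ell\|C_\ell\|_2\,|\dot w|\le18|\dot w|$. Transposition changes none
of these estimates. \epf

\subsection{Descent of the Objective}

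Put $e^t=G^t-\nabla\Phi(x^t)$ and $S^2=\sum_{t=1}^{\bar t}\|\dot x^t\|^2$. The map
$\mathcal Ax=(x,Aw)$ has norm at most $\sqrt2$. Hence $\Phi$ is $2L$-smooth, and
\[
e^t=\mathcal A^\top\big(\nabla f(x^t,u^t)-\nabla f(x^t,Aw^t)\big)
+\big((\Xc'y)^t-A^\top y^t,\,0\big).
\]
Lemma~\ref{lem:filter} gives
$|\dot y|\le L(|\dot x|^2+|\dot u|^2)^{1/2}\le\sqrt{325}\,LS$, and then
\begin{equation}\label{eq:err}
|e|\le\sqrt2L\,|Aw-u|+18|\dot y|\le18(\sqrt2+\sqrt{325})LS\le350LS .
\end{equation}
Comparing $x^{t+1}$ with $x^t$ in the subproblem, and using smoothness, we get
\[
F(x^{t+1})\le F(x^t)-\Big(\frac1{2\zeta}-L\Big)\|\dot x^{t+1}\|^2-\la e^t,\dot x^{t+1}\ra .
\]
Sum over $t$ and apply the Cauchy--Schwarz inequality with \eqref{eq:err}. This
gives $(499-350)LS^2\le\Delta$.

The optimality condition of the subproblem shows that
\[
s^{t+1}:=\nabla\Phi(x^{t+1})-\nabla\Phi(x^t)-e^t-\dot x^{t+1}/\zeta\ \in\ \partial F(x^{t+1}).
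\]
Therefore
$\sum_t\|s^t\|^2\le(2+350+1000)^2L^2S^2\le1352^2L\Delta/149\le12500L\Delta$.
For the stated $\bar t$, the mean of $\|s^t\|^2$ is at most $\epsilon/4$, and Markov's
inequality gives the success probability. The last iteration takes place after round
$2D+\lfloor(\bar t-1)\Gamma\rfloor$. \epf

\section{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}

Choose $r\le D$ with $\Gamma=r\delta_r$, and put $\delta=\delta_r\in(0,1]$. Let
$m=\lfloor\delta T/576\rfloor$. The hypothesis on $\tau$ gives
\begin{equation}\label{eq:tau}
0\le\tau<(m-1)r .
\end{equation}
Replacing every cost $\varphi$ by $\alpha\varphi(\cdot/\beta)$ multiplies
$(L,\Delta,\epsilon)$ by $(\alpha/\beta^2,\alpha,\alpha^2/\beta^2)$. This preserves
$L\Delta/\epsilon$ and can produce any $L$ and $\epsilon$. Since $576m/\delta\le T$,
it suffices to treat
\begin{equation}\label{eq:norm}
L=3,\qquad\Delta=3\delta m,\qquad\epsilon=\delta^2/64 .
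\end{equation}
We build a chain of $m$ stages, each of which takes $r$ rounds to discover.

\subsection{The Dual Certificate}

\begin{Lemma}\label{lem:cert}
There are an integer $h$ and matrices $E_i\in\RR^{M_i\times h}$,
$H_j\in\RR^{n_j\times h}$ such that
\begin{equation}\label{eq:orth}
E_iH_j^\top=0\quad\text{whenever }d(i,j)<r .
\end{equation}
Moreover, the numbers $p_i=\|E_i\|^2$, $p'_j=\|H_j\|^2$ and
$\omega_{ij}=\la E_i,A_{ij}H_j\ra/\delta$ satisfy
$\sum_ip_i=\sum_jp_j'=\sum_{ij}\omega_{ij}=1$, and for all $a,b\in\RR^N$,
\begin{equation}\label{eq:contr}
\Big|\sum_{ij}\omega_{ij}a_ib_j\Big|\le
\Big(\sum_ip_ia_i^2\Big)^{1/2}\Big(\sum_jp'_jb_j^2\Big)^{1/2}.
\end{equation}
\end{Lemma}

\pf The number $\delta$ is a distance to a subspace in the spectral norm. By duality
there is a matrix $V$ of nuclear norm one that is orthogonal to this subspace and has
$\la V,A\ra=\delta$. Thus $V_{ij}=0$ for $d(i,j)<r$. The singular value decomposition
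gives $V=EH^\top$ with $\|E\|=\|H\|=1$. This proves everything but \eqref{eq:contr}.

Let $A'$ attain the minimum in \eqref{eq:reach}. For every pair $i,j$, one of
$V_{ij}$ and $A'_{ij}$ vanishes, so $\la E_i,A'_{ij}H_j\ra=0$. The sum in
\eqref{eq:contr} therefore equals
$\delta^{-1}\la(a_iE_i)_i,(A-A')(b_jH_j)_j\ra$, and $\|A-A'\|_2=\delta$. \epf

\subsection{The Hard Instance}

Let $O\in\RR^{mh\times K}$ have orthonormal rows, and split it into
$O_1,\dots,O_m\in\RR^{h\times K}$. Take $\theta_i\in\RR^{M_i\times K}$ and
\[
f_i(x_i,u_i)=-\la\theta_i,u_i\ra-\delta\|x_i\|^2,\qquad\text{so that}\qquad
\Phi(x)=-\la\theta,Aw\ra-\delta\|x\|^2 .
\]
Both $f_i$ and $\Phi$ are $3$-smooth. They do not depend on $O$, so only the second
oracle carries information.

With the convention $\xi_0=1$, define for a parity $\pi\in\{0,1\}$
\[
\Cc=\{\xi\in\RR^m:\ 1\ge\xi_1\ge\dots\ge\xi_m\ge0\},\qquad
g_\pi(\xi)=-\sum_{k\in[m],\ k\equiv\pi\ ({\rm mod}\ 2)}\xi_{k-1}\xi_k .
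\]
Each agent has two \emph{blocks}: $\theta_i$, with factor $E_i$ and parity $1$, and
$w_i$, with factor $H_i$ and parity $0$. For a block $z$ with factor $Y$ and parity
$\pi$, put $Z_k=YO_k$. These matrices are mutually orthogonal and have norm
$\|Y\|\le1$. Let
\[
\rho^\circ(z)=\begin{cases}
\delta\|Y\|^2\big(g_\pi(\xi)+\|\xi\|^2\big)&\text{if }z=\sum_k\xi_kZ_k\text{ with }\xi\in\Cc,\\
+\infty&\text{otherwise.}\end{cases}
\]
If $Y=0$, this is the indicator of $\{0\}$ and we take $\xi=0$. The products in
$g_\pi$ involve disjoint pairs of coordinates, so $\rho^\circ$ is $\delta$-strongly
convex.

Let $R^\circ$ be the sum of these functions over all blocks, and let
$F^\circ=\Phi+R^\circ$. On its domain, write $\xi_i$ and $\eta_j$ for the coordinate
vectors of $\theta_i$ and $w_j$. Then $\|x\|^2\le2m$ and
\begin{equation}\label{eq:chain}
F^\circ(x)/\delta=\sum_ip_i\,g_1(\xi_i)+\sum_jp_j'\,g_0(\eta_j)
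-\sum_{ij}\omega_{ij}\la\xi_i,\eta_j\ra .
\end{equation}
In particular $F^\circ(0)=0$, and $F^\circ\ge-2\delta m$ by \eqref{eq:contr}.

The weights $\omega_{ij}$ have arbitrary signs, and the agents may be at very
different stages. Nevertheless, shifting every block forward by one stage is a
direction of uniform descent until the last stage is reached.

\begin{Lemma}\label{lem:shift}
If $s\in\partial F^\circ(x)$ and $\la\theta,EO_m\ra\le1/64$, then $\|s\|>\delta/4$.
\end{Lemma}

\pf For $\xi\in\Cc$ put $\bar\xi_k=\xi_{k-1}-\xi_k$, $k\in[m]$. These numbers are
nonnegative and sum to at most one, and
$\xi+\bar\xi=(1,\xi_1,\dots,\xi_{m-1})\in\Cc$. The direction $\bar x$ with
coordinates $\bar\xi_i,\bar\eta_j$ is therefore feasible, and $\|\bar x\|\le\sqrt2$.
Set
\[
a^2=\sum_ip_i\sum_{k\text{ odd}}\bar\xi_{ik}^2,\qquad
b^2=\sum_jp_j'\sum_{k\text{ even}}\bar\eta_{jk}^2,\qquad a,b\ge0 .
\]
Along $\bar\xi$, the derivative of $\xi_{k-1}\xi_k$ is at least
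$\xi_{k-1}\bar\xi_k\ge\bar\xi_k^2$. Hence the first two sums in \eqref{eq:chain}
have total derivative at most $-a^2-b^2$.

Summing the identity
$\xi_{k-1}\eta_{k-1}-\xi_k\eta_k=\bar\xi_k\eta_k+\xi_k\bar\eta_k+\bar\xi_k\bar\eta_k$
over $k$ gives
\[
\la\bar\xi,\eta\ra+\la\xi,\bar\eta\ra=1-\xi_m\eta_m-\la\bar\xi,\bar\eta\ra .
\]
Since $\sum\omega_{ij}=1$, the last term of \eqref{eq:chain} has derivative
\[
-1+\sum_{ij}\omega_{ij}\xi_{im}\eta_{jm}+\sum_k\sum_{ij}\omega_{ij}\bar\xi_{ik}\bar\eta_{jk}.
\]
We have $\sum_ip_i\xi_{im}^2\le\sum_ip_i\xi_{im}=\la\theta,EO_m\ra\le1/64$, so the
first sum is at most $1/8$ by \eqref{eq:contr}. In the second sum, apply
\eqref{eq:contr} for each $k$ and then the Cauchy--Schwarz inequality. The odd indices
contribute at most $a$, and the even indices at most $b$. Altogether,
\[
\la s,\bar x\ra\le(F^\circ)'(x;\bar x)\le\delta\Big(-\frac78+a-a^2+b-b^2\Big)\le-\frac{3\delta}8 .
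\]
Thus $\|s\|\ge3\delta/(8\sqrt2)>\delta/4$. \epf

\subsection{Masking and Perturbation Bounds}

The oracle of $\rho^\circ$ can reveal late directions $Z_k$ through arbitrarily small
correlations with a query. We perturb it to prevent this. Fix $\sigma\in(0,1)$. For a
block as above and $0\le k\le m$, define
\begin{align*}
\phi_k(v)&=\max\Big\{\sum_{l\le k}\xi_l\la v,Z_l\ra
-\delta\|Y\|^2\big(g_\pi(\xi)+\|\xi\|^2\big):\ \xi\in\Cc,\ \xi_l=0\text{ for }l>k\Big\},\\
\chi_k(v)&=\max_{0\le l\le k}\big\{\phi_l(v)+\sigma(m-l)\|v\|\big\},\qquad\rho_k=\chi_k^* .
\end{align*}
Each $\chi_k$ is finite and convex, so $\rho_k$ is proper, closed and convex. It
depends on $O$ only through $Z_1,\dots,Z_k$. The regularizer $R_i$ of our instance is
the sum of $\rho_m$ over the two blocks of agent $i$, and $F=\Phi+R$.

\begin{Lemma}\label{lem:mask}
Let $k\equiv\pi\pmod 2$ and $v\in\partial\rho_k(z)$. If
$|\la v,Z_l\ra|\le\sigma\|v\|$ for all $l>k$, then $v\in\partial\rho_m(z)$ and
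$\rho_m(z)=\rho_k(z)$.
\end{Lemma}

\pf See Appendix~\ref{app:mask}. \epf

\begin{Lemma}\label{lem:pert}
There is a $\sigma\in(0,1)$, depending only on $N,m,\delta$, such that $F(0)\le0$,
$\inf F\ge-3\delta m$, and every $(\delta^2/64)$-KKT solution satisfies
$\la\theta,EO_m\ra>\sigma\|\theta\|$.
\end{Lemma}

\pf See Appendix~\ref{app:pert}. \epf

With this $\sigma$, the instance satisfies Assumption~\ref{as:cost} with the
parameters \eqref{eq:norm}.

\subsection{Completing the Proof}

Draw $O$ uniformly among the matrices with orthonormal rows, and fix the method's
random numbers. \emph{Time $t$} is the local phase after $t$ rounds. At time $t$, put
$e=\lfloor t/r\rfloor$, and let the \emph{level} of a block be the element of
$\{e,e+1\}$ that has the block's parity. By \eqref{eq:tau}, all levels are below $m$.
Call a block \emph{leading} if its level is $e+1$.

Consider an \emph{ideal run}, in which each oracle call is answered with $\rho_m$
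replaced by $\rho_k$, where $k$ is the current level of the block. Answers before
time $er$ involve only $O_1,\dots,O_e$. Answers from time $er$ through time $t$
involve in addition the matrices $YO_{e+1}$ of the leading blocks. Since $t-er<r$,
these later answers can influence agent $i$ at time $t$ only if they were given at
distance less than $r$ from it.

Hence everything that agent $i$ has seen through time $t$ is determined by the
restriction of the map $c\mapsto cO$ to a fixed subspace
$\mathcal V\subseteq(\RR^h)^m$ of row vectors. This subspace is spanned by the first
$e$ copies of $\RR^h$ and, inside copy $e+1$, by the rows of the factors of the
leading blocks at distance less than $r$ from $i$.

Now take a block of agent $i$ and an index $l$ above its level. We claim that every
row of $Z_l$ has the form $cO$ with $c\perp\mathcal V$. This is clear for $l\ge e+2$.
If $l=e+1$, the block is not leading, so its parity is opposite to that of the leading
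blocks. The claim then follows from \eqref{eq:orth}.

Given the restriction to $\mathcal V$, such a row is uniform on a sphere in a
subspace of dimension at least $K-mh$. A uniform unit vector in $\RR^{k}$ has inner
product larger than $\sigma$ in absolute value with a fixed unit vector with
probability at most $2\exp(-k\sigma^2/2)$ \cite[Lemma~2.2]{Ball}. Let $v$ be any
matrix determined by what agent $i$ has seen. Applying this bound row by row, and
then the Cauchy--Schwarz inequality, gives
\begin{equation}\label{eq:good}
|\la v,Z_l\ra|\le\sigma\|v\|\,\|Z_l\|\quad\text{for all $l$ above the level of the block,}
\end{equation}
except with probability $2m(M+n)\exp(-(K-mh)\sigma^2/2)$.

For each call of the ideal run, with query $Q$ and answer $x_i$, apply
\eqref{eq:good} to the two blocks of $-\nabla Q(x_i)$. Apply it also to each output
$\theta_i$. There are $e^{o(K)}$ such matrices, so \eqref{eq:good} holds for all of
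them with probability tending to one.

Suppose that it does. The blocks of $-\nabla Q(x_i)$ are subgradients of the
functions $\rho_k$ used in the ideal run. By Lemma~\ref{lem:mask}, the answer $x_i$
also minimizes $R_i+Q$, with the same value. By induction over the calls, the true
run equals the ideal run. Its output satisfies
\[
\la\theta,EO_m\ra=\sum_i\la\theta_i,E_iO_m\ra\le\sigma\sum_i\|\theta_i\|\,\|E_i\|\le\sigma\|\theta\|,
\]
so by Lemma~\ref{lem:pert} it is not an $\epsilon$-KKT solution. The probability
bound is uniform in the method's random numbers. Averaging over them, we obtain for
each large $K$ a fixed $O$ with the asserted property. \epf

\section{Conclusions}\label{sec:concl}

For the non-convex sharing problem with known data and black-box costs, one number
describes the joint effect of the network and the data matrix. Over all widths, the
optimal number of rounds is of order $\Gamma L\Delta/\epsilon$, up to an additive
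multiple of the diameter. The same holds for vertical learning with smooth costs,
where $\Gamma$ has the closed form \eqref{eq:vlreach}. This answers the two questions
of \cite{ZGCL} for these problems.

Three questions remain. For smooth {\sf (P)} with a matrix that is not reciprocal, we
have in general only the upper bound. The lower bounds need large width, and small
widths may allow faster methods. Finally, outside vertical learning our algorithm
uses long messages and a preprocessed data matrix, so the optimal rate under limited
bandwidth is not determined here.

\appendix

\section{Proof of Lemma \ref{lem:mask}}\label{app:mask}

Let $l>k$, and let $\xi$ attain the maximum defining $\phi_l(v)$. Set its coordinates
$k+1,\dots,l$ to zero. The result lies in $\Cc$, and the linear term drops by at most
$(l-k)\sigma\|v\|$.

Because $k\equiv\pi$, the product $\xi_k\xi_{k+1}$ does not occur in $g_\pi$. The part
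removed from $g_\pi(\xi)+\|\xi\|^2$ is thus a sum of squares and of terms
$\xi_{j-1}^2+\xi_j^2-\xi_{j-1}\xi_j$, and is nonnegative. Hence
$\phi_l(v)\le\phi_k(v)+(l-k)\sigma\|v\|$, which gives $\chi_m(v)=\chi_k(v)$.

Since $\chi_k\le\chi_m$ everywhere,
$z\in\partial\chi_k(v)\subseteq\partial\chi_m(v)$. Therefore
$v\in\partial\rho_m(z)$ and $\rho_m(z)=\la v,z\ra-\chi_m(v)=\rho_k(z)$. \epf

\section{Proof of Lemma \ref{lem:pert}}\label{app:pert}

For each block, $\phi_l\le\phi_m=(\rho^\circ)^*$, so
$\phi_m\le\chi_m\le\phi_m+\sigma m\|\cdot\|$. Taking conjugates gives
\[
\min_{\|z'-z\|\le\sigma m}\rho^\circ(z')\ \le\ \rho_m(z)\ \le\ \rho^\circ(z).
\]
Put $\kappa=\sigma m\sqrt{2N}$ and $b=\sqrt{2m}+1$, and take $\sigma$ so small that
$\kappa\le1$. Then $R\le R^\circ$, and for every $x\in{\rm dom}\,R$ there is an $x''$
with $\|x''-x\|\le\kappa$ and $R^\circ(x'')\le R(x)$. In particular $\|x\|\le b$.

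It follows that $F(0)\le0$ and
$F(x)\ge F^\circ(x'')-3b\kappa\ge-2\delta m-3b\kappa$. This is at least $-3\delta m$
for small $\sigma$.

Now let $v\in\partial R(x)$ satisfy $\|\nabla\Phi(x)+v\|\le\delta/8$. Then
$\|v\|\le3b+1$. Let $x'$ minimize $R^\circ-\la v,\cdot\ra$. By strong convexity,
\begin{align*}
\tfrac\delta2\|x''-x'\|^2
&\le\big[R^\circ(x'')-\la v,x''\ra\big]-\big[R^\circ(x')-\la v,x'\ra\big]\\
&\le\big[R(x)-\la v,x\ra\big]-\big[R(x')-\la v,x'\ra\big]+\kappa\|v\|\ \le\ \kappa(3b+1).
\end{align*}
For small $\sigma$ we thus have $\|x-x'\|\le\delta/128$ and $\sigma b\le1/128$. The
vector $\nabla\Phi(x')+v$ lies in $\partial F^\circ(x')$ and has norm at most
$\delta/8+3\delta/128<\delta/4$. Lemma~\ref{lem:shift} gives
$\la\theta',EO_m\ra>1/64$. Since $\|EO_m\|=1$, we conclude that
$\la\theta,EO_m\ra>1/128\ge\sigma\|\theta\|$. \epf

\section{Proof of Theorem \ref{thm:smooth}}\label{app:smooth}

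\subsection{Upper Bounds}

For (a), let $A^{(\ell)}$ keep the columns of the agents with
$d(1,j)\le2^\ell\Gamma$. Let $k_j$ be the least $2^\ell$, $\ell\ge0$, for which this
holds. (If $\Gamma=0$, the problem is separable and no communication is needed.) Then
\eqref{eq:filter} becomes
\[
u^t=\sum_jB_j\big(2w_j^{t-k_j}-w_j^{t-2k_j}\big),\qquad
(\Xc'y)_j^t=B_j^\top\big(2y^{t-k_j}-y^{t-2k_j}\big).
\]
Use a shortest-path tree rooted at agent~1. In the first $2D$ rounds, $u^0$ is summed
up the tree and $y^0$ is sent down. For $t\ge1$, agent $j$ adds its term of $u^t$ to
the sums received from its children, and sends the result to its parent in round
$2D+\lfloor t\Gamma\rfloor-d(1,j)+1$. Its term is ready because
$\lfloor k_j\Gamma\rfloor\ge d(1,j)$. The matrix $y^t$ travels down the tree.
Theorem~\ref{thm:upper} applies.

For (b), substitute $x=x^0+Pw$. This gives {\sf (S)} with $A=P$, $R=0$ and costs
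$f_i(x_i^0+u_i,\theta_i)$, started at $w=0$. The gradient of its objective is
$(P\nabla_xf,\nabla_\theta f)$. Apply Theorem~\ref{thm:upper}, and use $D$ more rounds
to form the feasible point $x^0+Pw$.

\subsection{Lower Bounds}

We reduce from the instance $F=\Phi+R$ of Section~\ref{sec:pflower}, built from
$A=[B_1,\dots,B_N]$ in (a) and from $A=P$ in (b). Its variables are still called
$x=(w,\theta)$. The smooth instance has local variables $z_i$ and costs
\[
\hat f_i(z_i)=\min_{x_i}\ R_i(x_i)+Q_i(x_i,z_i).
\]
The quadratic forms $Q_i$ are given below. They do not depend on $O$, are
$2$-strongly convex in $x_i$, and have Hessians bounded by an absolute constant.

Consequently the minimizer $x_i(z_i)$ is Lipschitz with an absolute constant, and so
is $\nabla\hat f_i(z_i)=\nabla_zQ_i(x_i(z_i),z_i)$. Let $L_0$ be an absolute
smoothness constant for the $\hat f_i$. One call to the oracle of $R_i$ yields
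$x_i(z_i)$, $\hat f_i(z_i)$ and $\nabla\hat f_i(z_i)$.

\medskip
\noindent\underline{\bf Case (a).} Only agent~1 has a nonempty $\theta$-block. Take
$z_j=\hat w_j$ for $j\ne1$ and $z_1=(\hat w_1,\hat\theta,u)$, with
\begin{align*}
Q_j&=2\|\hat w_j-w_j\|^2-\delta\|w_j\|^2\qquad(j\ne1),\\
Q_1&=2\|\hat w_1-w_1\|^2+2\|\hat\theta-\theta\|^2-\delta\|x_1\|^2
-\la\theta,u\ra+\tfrac18\|A^\top\theta\|^2 .
\end{align*}
The cost $\hat f_1$ splits into a function of $\hat w_1$ and a function of
$(u,\hat\theta)$, so the instance has the form \eqref{eq:vl}. Substitute
$u=A\hat w$, write $z=(\hat w,\hat\theta)$, and complete the square. This gives
\begin{equation}\label{eq:square}
\sum_iQ_i=\Phi(x)+2\|z-\Lambda x\|^2,
\end{equation}
where $\Lambda x=(w+A^\top\theta/4,\ \theta)$.

\medskip
\noindent\underline{\bf Case (b).} Use width $2K$ and $q=0$. Agent $i$ has the
constrained variable $[a_i,b_i]\in\RR^{n_i\times2K}$ and a private variable
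$\hat x_i$ of the same size as $x_i$. Put $z_i=(\hat x_i,a_i,b_i)$ and
\[
Q_i=2\|\hat x_i-x_i\|^2-\delta\|x_i\|^2
+2\Big\|a_i-\frac{\theta_i+w_i}{\sqrt8}\Big\|^2
+2\Big\|J_ib_i-\frac{\theta_i-w_i}{\sqrt8}\Big\|^2-\frac14\|\theta_i+w_i\|^2 .
\]
For feasible $z$ we have $Pa=a$ and $PJb=0$. Moreover,
\[
\tfrac14\|(I-P)(\theta+w)\|^2+\tfrac14\|P(\theta-w)\|^2-\tfrac14\|\theta+w\|^2=-\la\theta,Pw\ra .
\]
So \eqref{eq:square} holds on the feasible subspace, with
\[
\Lambda x=\Big(x,\ \frac{P(\theta+w)}{\sqrt8},\ \frac{J^\top(I-P)(\theta-w)}{\sqrt8}\Big).
\]
This map takes values in the feasible subspace.

\medskip
\noindent\underline{\bf Conclusion in both cases.} We have $\|\Lambda\|_2\le2$. On
feasible points, the smooth objective is
$\hat F(z)=\min_x\{F(x)+2\|z-\Lambda x\|^2\}$. By Lemma~\ref{lem:pert}, its gap at
$z=0$ is at most $3\delta m$. Its gradient within the feasible subspace is
$\nabla\hat F(z)=4(z-\Lambda x(z))$.

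For every $z$, the optimality of $x(z)$ gives
\[
s(z):=\nabla\Phi(x(z))-\nabla_x\Big(\sum_iQ_i\Big)(x(z),z)\ \in\ \partial F(x(z)).
\]
The map $s$ is Lipschitz with an absolute constant. For feasible $z$,
\eqref{eq:square} gives $s(z)=\Lambda^\top\nabla\hat F(z)$.

An $\epsilon$-KKT solution $z$ of the smooth instance lies within
$\sqrt\epsilon/L_0$ of a feasible $\bar z$ with
$\|\nabla\hat F(\bar z)\|\le2\sqrt\epsilon$. (In case (a), $\bar z=z$.) Hence
$\|s(z)\|^2\le C_1\epsilon$ for an absolute constant $C_1$. If
$\epsilon=\delta^2/(64C_1)$, then $x(z)$ is a $(\delta^2/64)$-KKT solution for $F$, and
each agent obtains its part by one more oracle call.

A method for the smooth instance thus yields a method for $F$ with the same number of
rounds. The argument of Section~\ref{sec:pflower} is valid for every $m\ge2$, and shows
that fewer than $(m-1)r$ rounds do not suffice. The smooth instance has
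$L\Delta/\epsilon=192L_0C_1m/\delta$. Taking $c=1/(192L_0C_1)$ and
$m=\lfloor c\,\delta T\rfloor$, and rescaling as before, proves both lower bounds.
\epf

\end{document}
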